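# A Short Correctness Proof for Parabolic Approximation in MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göß, Burlacu, and Martin approximate Lipschitz functions from below by paraboloids, which they compute with a Mixed-Integer Linear Programming (MIP) model. Their main result is that this model is correct: it has a solution with objective value zero, and every such solution defines an underestimator of the prescribed accuracy. We give a short proof in every dimension. Existence follows by completing a square, accuracy by rounding to a grid point, and underestimation by adding the distances to two opposite vertices of a box. The proof also allows coarser grids and repairs two inaccuracies in the original statements.

**Keywords.** Mixed-integer nonlinear programming, quadratic approximation, Lipschitz functions.

## 1. Introduction

Our starting point is a Mixed-Integer Nonlinear Programming (MINLP) problem

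$$
\min\ c(\mathbf x)\quad\text{s.t.}\quad f_j(\mathbf x)\le y_j\ \ (j\in J),\qquad \mathbf x\in\Omega,\qquad \mathbf y\in[\underline{\mathbf y},\overline{\mathbf y}], \tag{1}
$$

where $J$ is finite and $\Omega$ is a box with integrality conditions on some coordinates. Replacing each $f_j$ by a maximum of quadratic underestimators gives a quadratically constrained relaxation in the same variables.

Göß, Burlacu, and Martin [5] compute such underestimators with a MIP model whose constraints are indexed by two finite grids. Its correctness consists of three statements: existence of a solution, accuracy, and underestimation [5, Theorems 2.1, 2.5, and 2.6]. For existence, they solve a linear system and minimize a nonsmooth auxiliary function. For accuracy, they show that a maximum of paraboloids is Lipschitz and apply an estimate based on Carathéodory's theorem. For underestimation, they integrate a distance function in closed form, compare two norms, and solve a quadratic inequality.

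We are not aware of another proof of these theorems. The closest later result is due to Göß [4, Theorem 4], who constructs one parabola per subinterval for a Lipschitz function of one variable. That result does not concern the MIP model. Maxima of concave quadratics were used earlier in max-plus methods for optimal control [1, 3].

In Section 2, we state the model and the three theorems, and Section 3 concludes. Appendix A contains the proofs of the existence theorem and of two lemmas.

### 1.1. Contribution

We prove all three statements without relying on any cited result.

- **Existence.** We center one paraboloid in each grid cell. After completing squares, the Lipschitz inequality gives both required bounds on its values.
- **Accuracy.** We use one grid point and one paraboloid. This makes [5, Lemma 2.3] and the analysis of the maximum unnecessary.
- **Underestimation.** We cut a cell at the point in question and select a piece with non-positive integral. Two linear estimates then add up to a bound with the sharp constant $1/3$, in place of $(\sqrt3-1)/2$ in [5, Lemma 2.4].

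The last step is the main new idea. Averaging a Lipschitz estimate goes back to Ostrowski [6], and combining it with a bound at a vertex is taken from [5]. What removes the computation is the choice of the piece and of the vertex opposite to it. The other tools are standard. Completing the square is the usual way to estimate the Moreau envelope of a Lipschitz function, and rounding to a grid is used for a similar purpose in [2], for instance.

Two details of [5] need correction. First, its existence theorem equates the number of grid points with the smaller number of cells. We prove the theorem for both numbers. Second, its definition of neighboring points omits slope constraints at the boundary on which its accuracy proof relies. We include these constraints and show in Remark 2.6 that the statement is false without them.

### 1.2. Notation

Vectors are bold, and $[m]=\{1,\dots,m\}$. All Lipschitz constants refer to the 1-norm. A *paraboloid* is a function

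$$
p(\mathbf x)=\sum_{i=1}^n(\alpha_ix_i^2+\beta_ix_i)+\gamma,
$$

and $\partial_ip(\mathbf x)=2\alpha_ix_i+\beta_i$ is its $i$th partial derivative.

## 2. Parabolic Approximation – MIP Approach

Fix a full-dimensional box $\mathcal D=[\mathbf a,\mathbf b]\subset\mathbb R^n$, a function $f:\mathcal D\to\mathbb R$ with Lipschitz constant $L>0$, and an accuracy $\varepsilon>0$. The goal is to find paraboloids $p^1,\dots,p^K$ such that, for all $\mathbf x\in\mathcal D$,

$$
\max_{l\in[K]}p^l(\mathbf x)\ge f(\mathbf x)-\varepsilon \tag{C1}
$$

and

$$
\max_{l\in[K]}p^l(\mathbf x)\le f(\mathbf x). \tag{C2}
$$

### 2.1. MIP Model

The model has parameters $\delta\in(0,\varepsilon)$, $\nu\in(0,\delta/\varepsilon)$, and $C\ge L$. It uses positive grid widths $\Delta t_i$ and $\Delta d_i$, each of which divides $b_i-a_i$. We collect them in vectors $\Delta\mathbf t$ and $\Delta\mathbf d$. The requirements in [5] are

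$$
\sum_{i=1}^n\Delta t_i\le\frac{n+1}{n}\,\frac{\varepsilon-\delta}{3L} \tag{2}
$$

and

$$
\Delta d_i\le\frac{2\nu\varepsilon}{(\sqrt3-1)\,n\,(C+L)},\qquad i\in[n]. \tag{3}
$$

Since $(n+1)/n\le2$ and $2/(\sqrt3-1)<3$, they imply

$$
\|\Delta\mathbf t\|_1\le\frac{2(\varepsilon-\delta)}{3L},\qquad
\|\Delta\mathbf d\|_1\le\frac{3\nu\varepsilon}{C+L}. \tag{4}
$$

Our validity proofs need only (4).

Let $\mathcal G_\varepsilon$ and $\mathcal G$ be the vertex sets of the subdivisions of $\mathcal D$ into cells with side lengths $\Delta\mathbf t$ and $\Delta\mathbf d$, respectively. The cells of the second subdivision are $\mathcal B(\mathbf d)=[\mathbf d,\mathbf d+\Delta\mathbf d]$ for $\mathbf d\in\mathcal G':=\mathcal G\cap[\mathbf a,\mathbf b)$. For $\mathbf t\in\mathcal G_\varepsilon$, let $\mathcal N(\mathbf t)$ be the vertex set of the box

$$
\mathcal U(\mathbf t)=[\mathbf t-\Delta\mathbf t,\mathbf t+\Delta\mathbf t]\cap\mathcal D .
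$$

The variables are the coefficients of $p^1,\dots,p^K$, together with $s^l_{\mathbf t}\in\{0,1\}$ and $v^l_{\mathbf d}\ge0$. With $l\in[K]$ and $i\in[n]$ throughout, the model is

$$
\begin{aligned}
\min\quad&\sum_{l\in[K]}\sum_{\mathbf d\in\mathcal G'}v^l_{\mathbf d}&&&&\text{(5a)}\\
\text{s.t.}\quad&p^l(\mathbf t)\ge f(\mathbf t)-\delta-M_1(1-s^l_{\mathbf t}),&&\mathbf t\in\mathcal G_\varepsilon,&&\text{(5b)}\\
&\sum_{l\in[K]}s^l_{\mathbf t}\ge1,&&\mathbf t\in\mathcal G_\varepsilon,&&\text{(5c)}\\
&|\partial_ip^l(\mathbf t')|\le2L+M_2(1-s^l_{\mathbf t}),&&\mathbf t\in\mathcal G_\varepsilon,\ \mathbf t'\in\mathcal N(\mathbf t),&&\text{(5d)}\\
&p^l(\mathbf d)\le f(\mathbf d)-\nu\varepsilon,&&\mathbf d\in\mathcal G,&&\text{(5e)}\\
&v^l_{\mathbf d}\ge\int_{\mathcal B(\mathbf d)}\bigl(p^l-f+\nu\varepsilon\bigr)\,\mathrm d\mathbf x,&&\mathbf d\in\mathcal G',&&\text{(5f)}\\
&|\partial_ip^l(\mathbf a)|\le C,&&&&\text{(5g)}\\
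&|\partial_ip^l(\mathbf b)|\le C.&&&&\text{(5h)}
\end{aligned}
$$

The big-M constants are left unspecified in [5]. Any $M_1\ge(C+L)\|\mathbf b-\mathbf a\|_1$ and $M_2\ge C$ will do. Constraint (5f) is also listed there for $\mathbf d\in\mathcal G\setminus\mathcal G'$. Those variables $v^l_{\mathbf d}$ do not enter the objective and restrict nothing, so we omit them.

### 2.2. Existence & Validity of a Solution

We begin with existence, for which one paraboloid per cell is enough.

**Theorem 2.1 (Existence).** *Assume that*

$$
\frac{25}{24}L\|\Delta\mathbf t\|_1\le\delta-\nu\varepsilon
\qquad\text{and}\qquad
C\ge2L\max_{i\in[n]}\frac{b_i-a_i}{\Delta t_i}. \tag{6}
$$

*Then, for every $K\ge\prod_{i=1}^n(b_i-a_i)/\Delta t_i$, and in particular for $K=|\mathcal G_\varepsilon|$, problem (5) attains the optimal value zero.*

*Condition (6) holds under the hypotheses of [5, Theorem 2.1], namely $\Delta t_i=\Delta d_i=\Delta$ for all $i$, $C=2L\|\mathbf b-\mathbf a\|_\infty/\Delta$, $\nu=\delta/(2\varepsilon)$, and*

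$$
0<\Delta\le\min\left\{\frac{n+1}{n^2}\frac{\varepsilon-\delta}{3L},\ \frac{2\nu\varepsilon}{(\sqrt3-1)n(C+L)},\ \frac{2\delta}{nL}\right\}. \tag{7}
$$

*Proof.* See Appendix A.1. ∎

The hypotheses of [5] make $C$ depend on $\Delta$, so (7) forces $2(\sqrt3-1)nL\|\mathbf b-\mathbf a\|_\infty<\delta$. They therefore apply only to small boxes. Conditions (4) and (6) can be met on every box by choosing first $\Delta\mathbf t$, then $C$, and then $\Delta\mathbf d$.

For validity, we need two lemmas. The first is the part of [5, Lemma 2.2] that turns slope constraints into a Lipschitz bound.

**Lemma 2.2.** *Let $p$ be a paraboloid with $|\partial_ip(\mathbf a')|\le S$ and $|\partial_ip(\mathbf b')|\le S$ for all $i\in[n]$. Then $p$ is $S$-Lipschitz on $[\mathbf a',\mathbf b']$.*

*Proof.* See Appendix A.2. ∎

The second bounds a function on a box in terms of its vertex values and its integral.

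**Lemma 2.3.** *Let $g$ be $L_g$-Lipschitz on a full-dimensional box $\mathcal D'=[\mathbf a',\mathbf b']$. If $g\le0$ at all vertices of $\mathcal D'$ and $\int_{\mathcal D'}g\le0$, then*

$$
g(\mathbf x)\le\tfrac13L_g\|\mathbf b'-\mathbf a'\|_1\qquad\text{for all }\mathbf x\in\mathcal D'.
$$

*Proof.* See Appendix A.3. ∎

The constant $1/3$ cannot be lowered in general, since $g(\mathbf x)=1-\|\mathbf x\|_1$ on $[-1,1]\times[0,1]$ attains the bound at the origin.

We now verify the two conditions in turn.

**Theorem 2.4 (Validity of (C1)).** *Assume (2), or just the first inequality of (4). If paraboloids $p^l$ and binary values $s^l_{\mathbf t}$ satisfy (5b)–(5d), then (C1) holds.*

*Proof.* Let $\mathbf x\in\mathcal D$. Rounding each coordinate gives $\mathbf t\in\mathcal G_\varepsilon$ with $|x_i-t_i|\le\Delta t_i/2$ for all $i$. By (5c), some $l$ has $s^l_{\mathbf t}=1$. By (5d) and Lemma 2.2, the function $f-p^l$ is $3L$-Lipschitz on $\mathcal U(\mathbf t)$, which contains $\mathbf x$ and $\mathbf t$. Its value at $\mathbf t$ is at most $\delta$ by (5b). Hence

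$$
f(\mathbf x)-p^l(\mathbf x)\le\delta+\tfrac32L\|\Delta\mathbf t\|_1\le\varepsilon. \qquad\blacksquare
$$

**Theorem 2.5 (Validity of (C2)).** *Assume (3), or just the second inequality of (4). If paraboloids $p^l$ and values $v^l_{\mathbf d}\ge0$ satisfy (5e)–(5h) with objective value zero, then (C2) holds.*

*Proof.* Fix $l$ and put $g=p^l-f+\nu\varepsilon$. By (5g), (5h), and Lemma 2.2, this function is $(C+L)$-Lipschitz. It is non-positive at the vertices of each cell $\mathcal B(\mathbf d)$ by (5e), and its integral over the cell is at most $v^l_{\mathbf d}=0$ by (5f). On each cell, Lemma 2.3 therefore gives

$$
g\le\tfrac13(C+L)\|\Delta\mathbf d\|_1\le\nu\varepsilon .
$$

Thus $p^l\le f$ on $\mathcal D$. ∎

**Remark 2.6 (Neighbors at the boundary).** In [5, Appendix A.1], the set $\mathcal N(\mathbf t)$ is treated as the full vertex set of $[\mathbf t-\Delta\mathbf t,\mathbf t+\Delta\mathbf t]$. All our proofs apply unchanged to that reading. The displayed definition in [5], however, discards the vertices outside $\mathcal D$. Theorems 2.1 and 2.5 remain true with that definition, but (C1) can fail.

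To see this, take any $N\in\mathbb N$ and let $\mathcal D=[0,N]$, $f(x)=-x$, $L=\Delta t=1$, and $\varepsilon=\delta+3/2$. Then (2) holds. Assign to the grid points $0,\dots,N$ the parabolas

$$
p^0(x)=8x(x-2)-\delta,\qquad p^t(x)=2x-3t-\delta\quad(t\in[N]).
$$

Each satisfies $p^t(t)=f(t)-\delta$. For $t\ge1$ the slope is $2$, and $p^0$ has slope zero at the only remaining neighbor of $0$. So (5b)–(5d) hold for large $M_1$ and $M_2$. Nevertheless,

$$
\max_tp^t(1/4)=-\tfrac52-\delta<-\tfrac74-\delta=f(1/4)-\varepsilon .
$$

The displayed definition can be kept if there are at least two cells in every direction and $\|\Delta\mathbf t\|_1\le(\varepsilon-\delta)/(3L)$. The proof of Theorem 2.4 then works with a nearest *interior* grid point, for which $|x_i-t_i|\le\Delta t_i$.

## 3. Conclusion & Future Work

The correctness of model (5) follows from three direct applications of the Lipschitz inequality. Compared with [5], the admissible widths grow by a factor of $2n/(n+1)$ for the accuracy theorem and by $3/(\sqrt3+1)$ for the underestimation theorem. Existence holds on boxes of any size. We have not tested whether the coarser grids reduce solution times.

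## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 2.1

Since paraboloids may be repeated, we can assume that $K$ is the number of cells of $\mathcal G_\varepsilon$. Set $s^l_{\mathbf t}=1$ exactly when $\mathbf t$ is a vertex of the $l$th cell, so that (5c) holds. With $\mathbf z$ the center of this cell and $r_i=\frac34\Delta t_i$, define

$$
p^l(\mathbf x)=f(\mathbf z)-\nu\varepsilon-L\sum_{i=1}^n\frac{(x_i-z_i)^2+r_i^2}{2r_i}.
$$

For $\mathbf x\in\mathcal D$, the inequality $|f(\mathbf x)-f(\mathbf z)|\le L\sum_i|x_i-z_i|$ can be rewritten as

$$
L\sum_{i=1}^n\frac{(|x_i-z_i|-r_i)^2}{2r_i}
\ \le\ f(\mathbf x)-\nu\varepsilon-p^l(\mathbf x)\ \le\
L\sum_{i=1}^n\frac{(|x_i-z_i|+r_i)^2}{2r_i}.
$$

The left side is non-negative, which gives (5e) and (5f) with $v^l_{\mathbf d}=0$. At a vertex of the cell, the right side equals $\frac{25}{24}L\|\Delta\mathbf t\|_1\le\delta-\nu\varepsilon$. This gives (5b) for $s^l_{\mathbf t}=1$.

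Next, $|\partial_ip^l(\mathbf x)|=L|x_i-z_i|/r_i$. Let $\mathbf t\in\mathcal G_\varepsilon$ and $\mathbf x\in[\mathbf t-\Delta\mathbf t,\mathbf t+\Delta\mathbf t]$. If $s^l_{\mathbf t}=1$, then $|x_i-z_i|\le\frac32\Delta t_i$, so the slope is at most $2L$. In all cases $|x_i-z_i|\le\frac32(b_i-a_i)$, so the slope is at most $C\le M_2$. This proves (5d), (5g), and (5h). By Lemma 2.2, $f-p^l$ varies by at most $M_1$ on $\mathcal D$, so (5b) also holds for $s^l_{\mathbf t}=0$. The solution is feasible with objective value zero, and hence optimal.

Finally, the hypotheses of [5] give the second part of (6) with equality, as well as $C\ge2L$ and $2\nu\varepsilon=\delta$. The middle bound in (7) then yields

$$
L\|\Delta\mathbf t\|_1=nL\Delta\le\frac{\delta}{3(\sqrt3-1)}<\frac{12}{25}\,\delta=\frac{24}{25}(\delta-\nu\varepsilon),
$$

which is the first part of (6). ∎

### A.2. Proof of Lemma 2.2

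The derivative $\partial_ip$ is an affine function of $x_i$ alone, so $|\partial_ip|\le S$ on the whole box. The claim follows from the identity

$$
p(\mathbf x)-p(\mathbf y)=\sum_{i=1}^n\partial_ip\Bigl(\frac{\mathbf x+\mathbf y}{2}\Bigr)(x_i-y_i). \qquad\blacksquare
$$

### A.3. Proof of Lemma 2.3

Fix $\mathbf x\in\mathcal D'$. The hyperplanes $\{\mathbf y:y_i=x_i\}$ cut $\mathcal D'$ into at most $2^n$ full-dimensional boxes, each having $\mathbf x$ and a vertex of $\mathcal D'$ as opposite corners. Since $\int_{\mathcal D'}g\le0$, one of these boxes, say $Q$ with opposite corners $\mathbf x$ and $\mathbf w$, satisfies $\int_Qg\le0$.

Average the inequality $g(\mathbf x)\le g(\mathbf y)+L_g\|\mathbf y-\mathbf x\|_1$ over $\mathbf y\in Q$. The mean of $|y_i-x_i|$ is $|w_i-x_i|/2$, so

$$
2g(\mathbf x)\le L_g\|\mathbf w-\mathbf x\|_1 .
$$

The opposite vertex $\mathbf w'=\mathbf a'+\mathbf b'-\mathbf w$ of $\mathcal D'$ has $g(\mathbf w')\le0$, so

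$$
g(\mathbf x)\le L_g\|\mathbf x-\mathbf w'\|_1 .
$$

Since $\|\mathbf w-\mathbf x\|_1+\|\mathbf x-\mathbf w'\|_1=\|\mathbf b'-\mathbf a'\|_1$, adding the two inequalities proves the claim. ∎
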